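\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}

\title{When Reusable and Single-Use Side Information\\ Can Be Combined in Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies single-server Private Information Retrieval with Reusable and Single-use Side Information (PIR-RSSI). A user retrieves one of $K$ messages with the help of $M_1+M_2$ known messages, and must hide the identity of the demand jointly with the identities of $M_1$ of the known messages. Heidarzadeh and Sprintson showed that the capacity is $1/\min\{K-M_1-M_2,\lceil K/(M_2+1)\rceil\}$ when $M_1=1$ or $M_2=1$, and conjectured that this formula always holds. We prove the formula when $3M_1\le 2M_2+2$, when $K\ge 10M_1$, and when $M_1\le(1-\epsilon)K$ and both $M_2$ and $K/M_2$ exceed a constant depending on $\epsilon$. We also show that the conjecture is false in general. For every $M_2\ge3$, the formula fails for some $K$ at the first value of $M_1$ with $3M_1>2M_2+2$. For $M_2\ge28$, it holds for all $K$ if and only if $3M_1\le2M_2+2$. Lastly, we give a family of parameters for which the capacity is $(2+o(1))/\log_2K$, whereas the conjectured value is $(2+o(1))/\sqrt K$. The converse bounds apply to all protocols, linear or not.
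\end{abstract}

\section{Introduction}
In the problem of \emph{Private Information Retrieval with Reusable and Single-use Side Information (PIR-RSSI)}, due to Heidarzadeh and Sprintson~\cite{HS}, a server holds $K$ messages, and a user who already has $M_1+M_2$ of them wants one more. The server must learn nothing about the pair formed by the demand and a designated set of $M_1$ known messages, the \emph{reusable side information (RSI)}. The other $M_2$ known messages, the \emph{single-use side information (SSI)}, may be exposed. The model describes a user who is willing to spend part of a cache on the current retrieval, while the rest is sensitive or is being saved for later. The question is how little the user can download.

The two extreme cases were solved by Kadhe \emph{et al.}~\cite{KGHERS}. The capacity is $1/(K-M_1)$ when $M_2=0$, attained by an MDS Code scheme, and $1/\lceil K/(M_2+1)\rceil$ when $M_1=0$, attained by a Partition-and-Code scheme. The latter case was connected to locally recoverable codes in~\cite{KHSK}. By adapting the two schemes, it was shown in~\cite{HS} that a download of
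\begin{equation}\label{eq:D0}
D_0:=\min\{K-M_1-M_2,\ \lceil K/(M_2+1)\rceil\}
\end{equation}
messages always suffices. The first term keeps all the side information private, and the second gains nothing from the RSI. The main theorem of~\cite{HS} states that $D_0$ is optimal if $M_1=1$ or $M_2=1$, and \cite[Remark~2]{HS} conjectures that it is always optimal. For $M_1,M_2\ge2$, the best lower bound on the download of which we are aware is $\lceil (K-M_1)/(M_2+1)\rceil$~\cite[Remark~1]{HS}.

In this work, we prove that $D_0$ is optimal in three ranges in which $M_1$ and $M_2$ are both unbounded: $3M_1\le2M_2+2$; $K\ge10M_1$; and $M_1\le(1-\epsilon)K$ with $M_2$ and $K/M_2$ large in terms of $\epsilon$. We then disprove the conjecture with two schemes that use the RSI and the SSI together. For instance, two downloads suffice for $(K,M_1,M_2)=(9,3,3)$, where $D_0=3$. The schemes show that the first range is sharp for every $M_2\ge3$, and that for $M_2\ge28$ it consists of exactly the pairs $(M_1,M_2)$ for which $D_0$ is optimal for all $K$. We also show that, for suitable parameters with $K-M_1$ of order $\sqrt K$, the optimal download is asymptotic to $\frac12\log_2K$ although $D_0$ is asymptotic to $\frac12\sqrt K$.

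\section{Problem Setup}
We use the model of~\cite{HS}. Bold symbols denote the random variables of a protocol, and $[K]:=\{1,\dots,K\}$. We abbreviate $I\cup\{v\}$ and $I\setminus\{v\}$ as $I+v$ and $I-v$.

Let $M_1,M_2\ge1$ and $K>M_1+M_2$. The messages $\bX_1,\dots,\bX_K$ are independent uniform vectors of a common length over a finite field, each of entropy $B$, and $\bX_T:=(\bX_k)_{k\in T}$. The demand index $\mathbf W$, the RSI index set $\mathbf R$ of size $M_1$, and the SSI index set $\mathbf S$ of size $M_2$ are pairwise disjoint. The triple $(\mathbf W,\mathbf R,\mathbf S)$ is uniform subject to this constraint and independent of the messages.

The user sends a discrete query $\bQ$, generated from $(\mathbf W,\mathbf R,\mathbf S)$ and private randomness independent of the messages. The answer $\bA$ is a function of $\bQ$ and the messages. A protocol must meet two requirements.
\begin{enumerate}
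\item \emph{Privacy:} $\bQ$ is independent of $(\mathbf W,\mathbf R)$.
\item \emph{Recoverability:} $\bX_{\mathbf W}$ is a function of $\bA$, $\bQ$, $\bX_{\mathbf R\cup\mathbf S}$ and $(\mathbf W,\mathbf R,\mathbf S)$.
\end{enumerate}
The \emph{rate} is $B/H(\bA)$, and the \emph{capacity} is the supremum of the rate over all protocols, fields and message lengths. We denote its reciprocal, the \emph{optimal download}, by $D$. Then $D\le D_0$ by \cite[Theorem~2]{HS}. Throughout,
\[
m:=M_2+1,\qquad n:=K-M_1,\qquad t:=n-m .
\]
Thus $t$ is the number of messages that the user neither knows nor wants, and $D_0=\min\{t+1,\lceil K/m\rceil\}$.

\section{Main Results}
Theorem~\ref{thm:conv} is a converse, and Theorem~\ref{thm:ach} is an achievability result. Theorem~\ref{thm:sharp} describes where they meet, and Theorem~\ref{thm:log} determines the asymptotic capacity in a range where it is far from $1/D_0$. The proofs are in Sections~\ref{sec:conv}--\ref{sec:log}.

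\begin{theorem}\label{thm:conv}
For every $\epsilon\in(0,1)$ there is a constant $L(\epsilon)$ such that the capacity of PIR-RSSI equals $1/D_0$ under each of the following conditions:
\begin{enumerate}
\item[(a)] $3M_1\le2M_2+2$;
\item[(b)] $K\ge10M_1$;
\item[(c)] $M_1\le(1-\epsilon)K$ and $L(\epsilon)\le M_2\le K/L(\epsilon)$.
\end{enumerate}
\end{theorem}

As in~\cite{KGHERS,HS}, we look for $D_0$ messages that can be decoded one after another when all other messages are known. If there are none, a coloring argument produces many messages that have $m$ disjoint obstacles to decoding. Privacy forces each such message to be decodable in substantially different ways, and this freedom yields a longer decoding sequence.

\begin{theorem}\label{thm:ach}
Let $t\ge1$, and let $q$ be a prime power. The following rates are achievable over $\F_q$.
\begin{enumerate}
\item[(a)] The rate $1/r$, for any integer $r\ge2$ such that $K\le a\,\dfrac{q^r-1}{q-1}$, where $a:=n-1-q(t-1)$.
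\item[(b)] The rate $1/t$, provided that $M_2\ge4$, $q\ge K$ and $t^4\ge64q^3$.
\end{enumerate}
\end{theorem}

Both schemes randomly permute the coordinates of a fixed code. Part (a) uses a simplex code with repeated coordinates. Part (b) uses a subcode of codimension one in a Reed--Solomon code.

\begin{theorem}\label{thm:sharp}
Call $(M_1,M_2)$ \emph{exceptional} if the capacity exceeds $1/D_0$ for some $K$.
\begin{enumerate}
\item[(a)] If $M_2\ge3$, the least $M_1$ for which $(M_1,M_2)$ is exceptional is $\lfloor(2M_2+2)/3\rfloor+1$.
\item[(b)] If $M_2\ge4$ and $M_1\ge513(M_2+1)^4$, then $(M_1,M_2)$ is exceptional.
\item[(c)] If $M_2\ge28$, then $(M_1,M_2)$ is exceptional if and only if $3M_1>2M_2+2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:log}
Fix $\lambda,\rho\in(0,1)$, and let $K\to\infty$ with $n=K^{\lambda+o(1)}$ and $t/n\to\rho$. Then
\[
D\ge(1-\lambda-o(1))\,\frac{\ln K}{\ln(1/\rho)} .
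\]
If $\rho<1/2$, then $D=\Theta(\log K)$. If $\rho=1/q$ for a prime power $q$ and $n-qt\ge n/\ln n$, then
\[
D=(1-\lambda+o(1))\log_qK .
\]
\end{theorem}

In the setting of Theorem~\ref{thm:log}, $D_0=K^{\min\{\lambda,1-\lambda\}+o(1)}$. For example, $n=\lceil\sqrt K\rceil$ and $t=\lfloor(n-n/\ln n)/2\rfloor$ give $D\sim\frac12\log_2K$ and $D_0\sim\frac12\sqrt K$.

\begin{remark}
Theorem~\ref{thm:conv}(a) contains the case $M_1=1$ of \cite[Theorem~1]{HS}. Together with the case $M_2=1$ of that theorem, which we do not reprove or use elsewhere, it also settles $M_1=2$. The constant $10$ in Theorem~\ref{thm:conv}(b) cannot be lowered to $3$, since Theorem~\ref{thm:ach}(a) with $q=r=2$ applies to $(K,M_1,M_2)=(9,3,3)$. For $\epsilon<1/5$, neither restriction on $M_2$ in Theorem~\ref{thm:conv}(c) can be dropped. Indeed, Section~\ref{sec:sharp} gives counterexamples with $K=2M_2+3$ and $M_1/K\to1/3$, and with $M_2=4$ and $M_1/K\to4/5$.
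\end{remark}

\begin{remark}
These results do not determine the capacity for every $(K,M_1,M_2)$. We do not know whether $K>3M_1$ implies $D=D_0$, or whether there is an exceptional pair with $M_2=2$. Among the pairs with $M_2\ge4$, only finitely many remain unclassified.
\end{remark}

\section{Proof of Theorem~\ref{thm:conv}}\label{sec:conv}
Fix a protocol and a query $Q$ of positive probability, and condition on $\bQ=Q$. The messages remain independent and uniform. A \emph{recovery set} of $w\in[K]$ is a set $T\subseteq[K]-w$ such that $\bX_w$ is a function of $(\bA,\bX_T)$. For $U\subseteq[K]-w$, a recovery set $T$ is \emph{$U$-light} if $|T\cap U|\le m-1$. A subset of $[K]-w$ \emph{blocks} $w$ if it meets every recovery set of $w$.

Privacy enters only through the following restatement of \cite[Lemma~1]{HS}.

\begin{lemma}\label{lem:light}
If $U\subseteq[K]-w$ and $|U|\le n-1$, then $w$ has a $U$-light recovery set. In particular, if $|U|=n-1$, then some $t$-subset of $U$ does not block $w$.
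\end{lemma}

\begin{proof}
Choose an $M_1$-set $R$ disjoint from $U+w$. By privacy, $(\mathbf W,\mathbf R,\mathbf S)=(w,R,S)$ has positive probability given $Q$ for some $S$. By recoverability, $R\cup S$ is a recovery set of $w$. It contains at most $|S|=m-1$ elements of $U$.
\end{proof}

A set is \emph{acyclic} if it can be ordered as $w_1,\dots,w_r$ so that, for every $i$, the set $\{w_1,\dots,w_{i-1}\}$ does not block $w_i$. Let $\alpha(F)$ be the largest size of an acyclic subset of $F$. Given $\bA$ and the messages outside an acyclic set, one can decode $\bX_{w_r},\dots,\bX_{w_1}$ in this order. Hence $H(\bA\mid\bQ=Q)\ge\alpha([K])B$, which is the acyclic bound of index coding~\cite{BBJK}. Since $H(\bA)\ge H(\bA\mid\bQ)$, it suffices to show that $\alpha([K])\ge D_0$.

We will also use the random ordering proof of the Caro--Wei bound (see~\cite{AS}). Order $F$ uniformly at random, and let $p_F(w)$ be the probability that the predecessors of $w$ do not block $w$. The elements for which this happens form an acyclic set, so
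\begin{equation}\label{eq:CW}
\alpha(F)\ge\sum_{w\in F}p_F(w).
\end{equation}

For the rest of this section, suppose for a contradiction that $d:=\alpha([K])<D_0$. That is,
\begin{equation}\label{eq:hyp}
1\le d\le t\qquad\text{and}\qquad K\ge md+1 .
\end{equation}
Call $w$ \emph{hard} if there are $m$ pairwise disjoint sets, each of size at most $d$, that block $w$. The next three lemmas are common to the three parts of the proof.

\begin{lemma}\label{lem:hard}
More than $n$ indices are hard.
\end{lemma}

\begin{proof}
By~\eqref{eq:hyp}, $[K]$ cannot be partitioned into $m$ acyclic sets, empty sets being allowed. Let $V$ be a minimal subset with no such partition, and let $w\in V$. Partition $V-w$ into $m$ acyclic sets. Each has size at most $d$, and each blocks $w$, since otherwise $w$ could be appended to it. So every $w\in V$ is hard. Moreover, no recovery set of $w$ is $(V-w)$-light, and Lemma~\ref{lem:light} gives $|V|-1\ge n$.
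\end{proof}

\begin{lemma}\label{lem:core}
Let $w$ be hard, and let $C\subseteq Z\subseteq[K]-w$ with $|C|\le m$. If every $Z$-light recovery set of $w$ contains $C$, then
\[
|Z|+(m-|C|)\,d\ge n .
\]
\end{lemma}

\begin{proof}
Among the $m$ disjoint blocking sets, choose $m-|C|$ that avoid $C$, and let $U$ be their union with $Z$. A $U$-light recovery set would be $Z$-light. It would therefore contain $C$ and meet each chosen set, and so have $m$ elements in $U$, which is absurd. Thus $|U|\ge n$ by Lemma~\ref{lem:light}.
\end{proof}

\begin{lemma}\label{lem:peel}
For every integer $j\ge0$ with $jm<n$, there is a set $F$ of $n-jm$ hard indices with $\alpha(F)\le d-j$.
\end{lemma}

\begin{proof}
For $j=0$, use Lemma~\ref{lem:hard}. Given a set $F$ for $j$, pick $w\in F$ and an $(F-w)$-light recovery set $T$ of $w$. The set $F':=F\setminus(T+w)$ has at least $|F|-m$ elements, and $w$ can be appended to any acyclic subset of $F'$. So $\alpha(F')\le\alpha(F)-1$, and a subset of $F'$ serves for $j+1$.
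\end{proof}

Singletons are acyclic, so Lemma~\ref{lem:peel} with $j=d$ shows that $n\le md$. Since $n=m+t>m$, we get $d\ge2$. Put $\mu:=md+1-n\ge1$. By~\eqref{eq:hyp},
\begin{equation}\label{eq:mu}
M_1\ge\mu\qquad\text{and}\qquad \frac{M_1}{K}=1-\frac nK\ge\frac{\mu}{md+1}.
\end{equation}
We claim that
\begin{equation}\label{eq:basic}
\mu d\ge m(d-1)+1 .
\end{equation}
This is clear if $\mu>m$. Otherwise, Lemma~\ref{lem:peel} with $j=d-1$ gives a set $F$ of $m+1-\mu$ hard indices with no acyclic pair. For $w\in F$, every recovery set of $w$ contains $F-w$. Lemma~\ref{lem:core} with $C=Z=F-w$ gives $m-\mu+\mu d\ge md+1-\mu$, which is~\eqref{eq:basic}.

\subsection{The case $3M_1\le2M_2+2$}
Here $\mu\le M_1\le2m/3$, which contradicts~\eqref{eq:basic} if $d\ge3$. So let $d=2$. Then $n=2m+1-\mu$, and
\begin{equation}\label{eq:d2}
t-1=m-\mu\ge\mu/2 .
\end{equation}
Choose any set $V$ of $2m+1$ indices. Let $G$ be the graph on $V$ whose edges are the pairs that are not acyclic. A neighbor of $w$ lies in every recovery set of $w$. As $m\le n-1$, Lemma~\ref{lem:light} shows that all degrees are at most $m-1$.

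Let $w$ have the maximum degree, denoted by $a-1$. The complement of $G-w$ has $2m$ vertices and minimum degree at least $m$. By Dirac's theorem it has a Hamilton cycle, and hence a perfect matching. Each matched pair is acyclic, so it blocks $w$ because $d=2$. Thus $w$ is hard. Lemma~\ref{lem:core}, with $C=Z$ the neighborhood of $w$, gives $2m-(a-1)\ge n$, that is, $a\le\mu$.

Properly color the $2m+1-a$ non-neighbors of $w$ in $V-w$ with $a$ colors, allowing empty classes. Let $g:=\max\{0,a-(t-1)\}$, so that $g\le\mu/2$ by~\eqref{eq:d2}. We claim that the $g$ smallest classes contain at most $\mu$ vertices in total. If not, then $g\ge1$ and one of these classes has at least three vertices. So does each of the other $t-1$ classes, and therefore
\[
2m+1-a\ge\mu+1+3(t-1).
\]
Substituting $m=t-1+\mu$ and $a=g+t-1$ gives $\mu-g\ge2(t-1)$, contrary to~\eqref{eq:d2}.

Delete these $g$ classes from $V-w$. At least $2m-\mu=n-1$ vertices remain, so by Lemma~\ref{lem:light} they include a $t$-set $I$ that does not block $w$. The set $I$ contains no neighbor of $w$, so it lies in at most $t-1$ color classes. It also contains no acyclic pair, because $d=2$, so it is a clique of size $t$. This is a contradiction. \qed

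\subsection{The case $K\ge10M_1$}
If $2\le d\le8$, then \eqref{eq:mu} and~\eqref{eq:basic} give $M_1/K>(d-1)/d^2\ge7/64>1/10$. So let $d\ge9$, and put $\nu:=md-n$. Since $n\ge9K/10$ and $K>md$, we have $\nu<md/10$. Define
\[
u:=\lceil m/3\rceil,\qquad y:=u/m,\qquad j:=\lceil yd\rceil,\qquad r:=d-j .
\]
If $m\in\{2,4\}$, then $y=1/2$ and $r/d\ge4/9$. Otherwise $1/3\le y\le3/7$ and $r/d\ge8/9-y$. In both cases,
\begin{equation}\label{eq:num}
\frac rd\ge\frac49\qquad\text{and}\qquad\frac rd\cdot\frac{y}{1+2y}\ge\frac1{10}.
\end{equation}
(In the second case, the concave function $10y(8/9-y)-1-2y$ is positive at $1/3$ and at $3/7$.) In particular, $n-jm=rm-\nu>m$. Take $F$ from Lemma~\ref{lem:peel}, so that $|F|=rm-\nu$ and $\alpha(F)\le r$.

Fix $w\in F$, and write ``light'' for ``$(F-w)$-light''. Light recovery sets exist by Lemma~\ref{lem:light}. Let $C$ be the set of elements of $F-w$ that lie in all of them. Lemma~\ref{lem:core} gives $(m-|C|)d\ge jm+1>ud$. Hence $u':=m-1-|C|$ is at least $u$.

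Choose a light recovery set $T$ and an $(m-1)$-set $E$ with $T\cap F\subseteq E\subseteq F-w$. For each of the $u'$ elements $v\in E\setminus C$, choose a light recovery set that avoids $v$, and let $E_v$ be its intersection with $F$. Both $E$ and $E_v$ contain $C$, so $|(E\cup E_v)+w|\le m+u'$. In a random ordering of $F$, consider the following events.
\begin{itemize}
\item The element $w$ is first in $E+w$. This has probability $1/m$.
\item For a given $v\in E\setminus C$, the element $v$ is first in $(E\cup E_v)+w$, and $w$ is first in $E_v+w$. Since $v\notin E_v$, this has probability at least $1/((m+u')m)$.
\end{itemize}
These $1+u'$ events are disjoint, because they prescribe different first elements of $E+w$. On each of them, the predecessors of $w$ avoid a recovery set. Thus
\[
p_F(w)\ge\frac1m\Bigl(1+\frac{u'}{m+u'}\Bigr)\ge\frac1m\cdot\frac{1+2y}{1+y}.
\]
By~\eqref{eq:CW}, $rm(1+y)\ge(rm-\nu)(1+2y)$. With~\eqref{eq:num}, this gives $\nu\ge rmy/(1+2y)\ge md/10$, a contradiction. \qed

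\subsection{The case $M_1\le(1-\epsilon)K$}
Here $n\ge\epsilon K$. We first choose constants that depend only on $\epsilon$. Put $p:=\epsilon/8$ and $\eta:=\epsilon p^2/512$. Choose $x\ge1$, then $\theta\in(0,1)$, and then an integer $k\ge2$, so that
\begin{equation}\label{eq:const}
e^{-x}+3\theta x\le\epsilon\eta,\qquad(1-e^{-2x/p})^k\le\theta,\qquad e\,k^2e^{-\theta(k-1)}<1 .
\end{equation}
By the choice of $L(\epsilon)$, we may assume that $m$ and $K/m$ are large in terms of these constants. We will prove that
\begin{equation}\label{eq:goal}
m\,p_{[K]}(w)\ge
\begin{cases}
1-\epsilon\eta&\text{for every }w,\\
1-\epsilon\eta+\eta&\text{for every hard }w.
\end{cases}
\end{equation}
More than $\epsilon K$ indices are hard. So \eqref{eq:CW} and~\eqref{eq:goal} give $md\ge K$, which contradicts~\eqref{eq:hyp}.

Fix $w$. All sets below are subsets of $[K]-w$, and a \emph{$\beta$-random} set contains each element independently with probability $\beta$. A \emph{$Z$-obstacle} is a set of size at most $k$ that meets every $Z$-light recovery set of $w$. Let $\Phi(I,Z)=1$ if $I$ contains a $Z$-obstacle, and let $\Phi(I,Z)=0$ otherwise. Obstacles have two useful properties.
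\begin{enumerate}
\item[(P1)] A $Z$-obstacle remains an obstacle when $Z$ is enlarged.
\item[(P2)] Whether $J$ is a $Z$-obstacle depends on $Z$ only through $Z\setminus J$.
\end{enumerate}
The second holds because only the recovery sets disjoint from $J$ are relevant. In what follows, $0\le\beta\le x/m\le p/2$.

\medskip\noindent\emph{Step 1: A random blocking set usually contains an obstacle.}
Let $Z$ be $p$-random, and form $I$ by keeping each element of $Z$ with probability $\beta/p$. Then $I$ is $\beta$-random. Condition on $Z$, start with $J=\emptyset$, and run at most $k$ rounds of the following procedure. If $J$ is a $Z$-obstacle, stop. Otherwise, choose a $Z$-light recovery set $T$ disjoint from $J$, and test the previously untested elements of $T\cap Z$, one at a time, for membership in $I$. As soon as a member is found, add it to $J$ and end the round. If none is found, stop.

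All tested members of $I$ lie in $J$. So a stop of the first kind implies $\Phi(I,Z)=1$, and a stop of the second kind implies $I\cap T=\emptyset$. Given the past, each round stops with probability at least $(1-\beta/p)^m\ge e^{-2x/p}$. By~\eqref{eq:const},
\begin{equation}\label{eq:step1}
\Prob(I\text{ does not block }w)\ge\Prob(\Phi(I,Z)=0)-\theta .
\end{equation}

\noindent\emph{Step 2: Making $I$ and $Z$ independent.}
We show that $\Prob(\Phi(I,Z)=1)$ does not decrease if the nested pair $(I,Z)$ is replaced by an independent pair with the same marginals. Make the replacement one element $v$ at a time. Condition on the memberships of all other elements, and let $i$ and $z$ be the indicators of $v\in I$ and $v\in Z$. Then
\[
\Phi=\phi(z)+\psi\,i\,(1-\phi(z)),
\]
where $\phi(z)$ indicates that $I-v$ contains a $Z$-obstacle, and $\psi$ indicates that $I+v$ contains a $Z$-obstacle that includes $v$. By (P1), $\phi(0)\le\phi(1)$. By (P2), $\psi$ does not depend on $z$. The only term whose mean depends on the coupling is $-\psi\,i\,\phi(z)$. The mean of $i\,\phi(z)$ equals $\beta\phi(1)$ in the nested coupling and is at most $\beta\phi(1)$ in the independent one. This proves the assertion.

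Consequently, \eqref{eq:step1} also holds for independent $I$ and $Z$. From now on, give the indices independent uniform labels $\xi_v\in[0,1]$, independent of $Z$, and put $I_\beta:=\{v\ne w:\xi_v<\beta\}$. In Steps 3 and 4 we fix $Z$ with $|Z|\le\epsilon K/4$, and write $\Phi_\beta:=\Phi(I_\beta,Z)$.

\medskip\noindent\emph{Step 3: A small set meets most obstacles.}
We claim that there is an $(m-1)$-set $T^*$, depending on $Z$ but not on the labels, such that for all $\beta$,
\begin{equation}\label{eq:step3}
\Prob(\Phi_\beta=0,\ I_\beta\cap T^*=\emptyset)\ge(1-\beta)^{m-1}-\theta .
\end{equation}
If there is no $Z$-obstacle, any $T^*$ will do. Otherwise, let $J(\xi)$ be a $Z$-obstacle whose largest label is as small as possible, with ties broken by a fixed rule. It is nonempty by Lemma~\ref{lem:light}, and $\Phi_\beta=1$ implies $J(\xi)\subseteq I_\beta$. Call a set \emph{good} if it meets $J(\xi)$ with probability at least $1-\theta$. It suffices to find a good set of size at most $m-1$, which can then be enlarged.

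We use the sample compression argument of Littlestone and Warmuth~\cite{LW}. Draw $km$ independent copies of $J(\xi)$, and list each in $k$ positions, with repetitions if needed. A fixed choice of at most $m-1$ of the $k^2m$ positions defines a set that depends on fewer than $m$ copies. The probability that this set is not good and yet meets all the other copies is at most $e^{-\theta(k-1)m}$. There are at most $(ek^2)^m$ choices of positions. By~\eqref{eq:const}, there is therefore an outcome in which every set of at most $m-1$ listed elements that meets all the copies is good.

For this outcome, let $U$ be the union of $Z$ and all the copies. Then $|U|\le\epsilon K/4+k^2m<n$, so there is a $U$-light recovery set. It is $Z$-light, so it meets every copy, and it contains at most $m-1$ listed elements. These elements form a good set.

\medskip\noindent\emph{Step 4: An additional gain for hard indices.}
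We claim that if $w$ is hard and $\beta\le p/(4m)$, then
\begin{equation}\label{eq:step4}
\Prob(\Phi_\beta=0,\ |I_\beta\cap T^*|=1)\ge\epsilon m\beta/16 .
\end{equation}
By Markov's inequality, $Y:=I_p\setminus T^*$ has size at most $\epsilon K/4$ with probability at least $1/2$. Condition on such a $Y$, and put $Z^+:=Z\cup Y\cup T^*$. Note that $I_\beta\subseteq Z^+$. Let $C$ be the set of elements of $T^*$ that lie in every $Z^+$-light recovery set. Lemma~\ref{lem:core} and $d<K/m$ give $(m-|C|)K/m\ge\epsilon K/2-m$. Hence
\[
|T^*\setminus C|=m-1-|C|\ge m\Bigl(\frac\epsilon2-\frac mK-\frac1m\Bigr)\ge\frac{\epsilon m}{4}.
\]
For $v\in T^*\setminus C$, choose a $Z^+$-light recovery set $T_v$ that avoids $v$. Under the conditioning the labels remain independent, $v\in I_\beta$ with probability $\beta$, and each other element lies in $I_\beta$ with probability at most $\beta/p$. So, with probability at least $\beta(1-2m\beta/p)\ge\beta/2$, the element $v$ is the only member of $I_\beta$ in $T^*\cup(T_v\cap Z^+)$. On this event, $I_\beta\cap T^*=\{v\}$, and $\Phi_\beta=0$ because $I_\beta$ avoids the $Z$-light set $T_v$. These events are disjoint for distinct $v$. Their total probability, after removing the conditioning, is at least $\frac12\cdot\frac{\epsilon m}4\cdot\frac\beta2$, which proves~\eqref{eq:step4}.

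\medskip\noindent\emph{Step 5: Integration.}
For large $K$, a $p$-random set $Z$ has size at most $\epsilon K/4=2pK$ with probability at least $1-\theta$. Combining Steps 1--4,
\[
\Prob(I_\beta\text{ does not block }w)\ge(1-\beta)^{m-1}+\gamma(\beta)-3\theta,
\]
where $\gamma(\beta):=\epsilon m\beta/16$ if $w$ is hard and $\beta\le p/(4m)$, and $\gamma(\beta):=0$ otherwise. Order $[K]$ by the labels, and integrate over $\beta=\xi_w\in[0,x/m]$. This gives
\[
m\,p_{[K]}(w)\ge1-e^{-x}-3\theta x+m\int_0^{x/m}\gamma(\beta)\,d\beta .
\]
The last term equals $\epsilon p^2/512=\eta$ when $w$ is hard. Now~\eqref{eq:goal} follows from~\eqref{eq:const}. \qed

\section{Proof of Theorem~\ref{thm:ach}}\label{sec:ach}
The following lemma turns a code into a protocol. It extends the column permutation construction of \cite[Theorem~2]{KHSK}, which treats $M_1=0$.

\begin{lemma}\label{lem:code}
Let $\mathcal C\subseteq\F_q^K$ be a linear code of dimension at most $r$. Suppose that for every $w\in[K]$ and every $(n-1)$-set $U\subseteq[K]-w$, some codeword is nonzero at $w$ and vanishes on at least $t$ positions of $U$. Then the rate $1/r$ is achievable over $\F_q$.
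\end{lemma}

\begin{proof}
For each position $w$ and each $M_1$-set $R'\subseteq[K]-w$, apply the hypothesis to $U=[K]\setminus(R'+w)$. This fixes an $M_2$-set $S'(w,R')\subseteq U$ and a codeword that is nonzero at $w$ and zero outside $\{w\}\cup R'\cup S'(w,R')$.

Given $(W,R,S)$, the user draws $(w,R')$ uniformly. The query is a uniformly random permutation $\pi$ of $[K]$ subject to $\pi(W)=w$, $\pi(R)=R'$ and $\pi(S)=S'(w,R')$. The server returns $\sum_kc_{\pi(k)}\bX_k$ for each $c$ in a fixed basis of $\mathcal C$. Thus $H(\bA)\le rB$.

By linearity, the user can form the same sum for the codeword attached to $(w,R')$. It involves $\bX_W$ with a nonzero coefficient, and otherwise only known messages. This proves recoverability.

For privacy, fix $(W,R)$ and $\pi$. Exactly one value of $\mathbf S$ can produce $\pi$, namely $\pi^{-1}(S'(\pi(W),\pi(R)))$. Hence
\[
\Prob(\bQ=\pi\mid\mathbf W=W,\mathbf R=R)
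=\left[\binom{n-1}{M_2}\,K\binom{K-1}{M_1}\,M_1!\,M_2!\,t!\right]^{-1}=\frac1{K!},
\]
which does not depend on $(W,R)$.
\end{proof}

\noindent\emph{Simplex Code scheme:}
The projective space of $\F_q^r$ has $(q^r-1)/(q-1)$ points. So we can choose nonzero vectors $g_1,\dots,g_K\in\F_q^r$ that represent each point at most $a$ times. Let $\mathcal C$ consist of the words $(f(g_1),\dots,f(g_K))$, where $f$ ranges over the linear forms on $\F_q^r$.

Fix $w$ and $U$ as in Lemma~\ref{lem:code}. For at least $(n-1)-(a-1)=q(t-1)+1$ positions $v\in U$, the vector $g_v$ is not proportional to $g_w$. A uniformly random form with $f(g_w)=1$ vanishes at each such $g_v$ with probability $1/q$. Its expected number of zeros in $U$ exceeds $t-1$, so some such form has at least $t$ zeros in $U$. This proves part (a).

For example, let $(K,M_1,M_2)=(9,3,3)$ and $q=r=2$. The query splits the messages into three triples, with sums $Y_1,Y_2,Y_3$, and the answer is $(Y_1+Y_3,\,Y_2+Y_3)$. Wherever the demand and the RSI are placed, the triple of the demand and one other triple together contain at least two RSI messages. The SSI covers the at most three remaining positions of these two triples.

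\medskip\noindent\emph{Reed--Solomon Subcode scheme:}
Identify the $K$ positions with distinct elements of $\F_q$. Fix $\omega\in\F_{q^3}\setminus\F_q$ and an $\F_q$-linear map $\Lambda:\F_{q^3}\to\F_q$ with $\Lambda(1)\ne0$. Let $\mathcal C$ consist of the evaluations at the $K$ positions of the polynomials in
\[
\{f\in\F_q[z]:\ \deg f\le t,\ \Lambda(f(\omega))=0\}.
\]
This space has dimension $t$. To verify the hypothesis of Lemma~\ref{lem:code}, we use Singer's model of the projective plane~\cite{Singer}, the distinct products idea of Bose and Chowla~\cite{BC}, and the standard eigenvalue bound for incidences (see~\cite{Vinh}).

Let $\Omega:=\F_{q^3}^*/\F_q^*$, a set of size $q^2+q+1$. Let $N$ be the $\Omega\times\Omega$ matrix whose $(y_1,y_2)$ entry is $1$ if $\Lambda(y_1y_2)=0$, and $0$ otherwise. The bilinear form $\Lambda(y_1y_2)$ is nondegenerate, so $N$ is a symmetric incidence matrix of the projective plane of order $q$. Each row has $q+1$ ones, and two distinct rows share exactly one. Hence $N^2$ acts as multiplication by $q$ on the vectors orthogonal to the all-one vector. For $\Omega_1,\Omega_2\subseteq\Omega$, the number of ones of $N$ in $\Omega_1\times\Omega_2$ is therefore at least
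\[
\frac{q+1}{q^2+q+1}\,|\Omega_1||\Omega_2|-\sqrt{q\,|\Omega_1||\Omega_2|}.
\]
This is positive when both sizes exceed $q^{3/2}+1/2$, because $\sqrt q\,(q^2+q+1)/(q+1)\le q^{3/2}+1/2$.

Now fix $w$ and $U$. As $|U|=t+M_2\ge t+4$, there are disjoint sets $U_1,U_2\subseteq U$ with $|U_1|+|U_2|=t+4$ and $|U_i|\ge(t+3)/2$. For a set $P$ of positions, put $f_P(z):=\prod_{v\in P}(z-v)$. Let $\Omega_i$ be the set of classes of the elements
\[
f_{U_i\setminus P}(\omega)=f_{U_i}(\omega)/f_P(\omega),\qquad P\subseteq U_i,\quad|P|=2 .
\]
These classes are distinct, because the $f_P$ are distinct monic quadratics and $1,\omega,\omega^2$ are linearly independent over $\F_q$. Thus
\[
|\Omega_i|\ge\frac{(t+3)(t+1)}8>\frac{t^2}8+\frac12\ge q^{3/2}+\frac12 .
\]
So there are pairs $P_i\subseteq U_i$ for which $f:=f_{U_1\setminus P_1}f_{U_2\setminus P_2}$ satisfies $\Lambda(f(\omega))=0$. This polynomial has degree $t$, has $t$ distinct roots in $U$, and does not vanish at $w$. This proves part (b). \qed

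\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}
By Theorem~\ref{thm:conv}(a), no pair with $3M_1\le2m$ is exceptional. Assume that $3M_1>2m$.

First, suppose that $M_1\le m-1$, and take $K=2m+1$. Then $t=m+1-M_1\ge2$, so $D_0=3$. In Theorem~\ref{thm:ach}(a) with $q=r=2$, we have $a=m-t+1=M_1$ and $K\le3a$. Hence $D\le2$. Since $\lfloor2m/3\rfloor+1\le m-1$ for $m\ge4$, this proves part (a).

Next, suppose that $M_1\ge m$, and put $s:=\lfloor M_1/M_2\rfloor+1\ge2$. For any $t$ with $1\le t\le s$, take $K=M_1+m+t$. Since $M_1\ge(m-1)(t-1)$, we have $K\ge mt+1$, and so $D_0=t+1$. It suffices to achieve the rate $1/t$ for one such $t$. Note that $K\le m(s+1)-1$ when $t=s$. We treat four cases.
\begin{enumerate}
\item[(i)] \emph{$s=2$ and $m\ge7$.} Use Theorem~\ref{thm:ach}(a) with $q=4$ and $r=t=2$. Here $a=m-3$, and $K\le3m-1\le5a$.
\item[(ii)] \emph{$3\le s\le m$ and $m\ge5$.} Use Theorem~\ref{thm:ach}(a) with $q=2$ and $r=t=s$. It is enough that $(m-s+1)(2^s-1)\ge m(s+1)$. For $s=3$ and $s=4$ this reads $7(m-2)\ge4m$ and $15(m-3)\ge5m$, and both hold. For $s\ge5$ it follows from $s(m-s+1)\ge m$ and $2^s-1\ge s(s+1)$.
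\item[(iii)] \emph{$s>m$ and $M_1<2^m-2m$.} Use Theorem~\ref{thm:ach}(a) with $q=2$ and $r=t=m$. Here $a=1$, and $K=M_1+2m\le2^m-1$.
\item[(iv)] \emph{$M_1\ge513m^4$ and $m\ge5$.} Use Theorem~\ref{thm:ach}(b) with $t=s$, and with $q$ a power of two in $[K,2K)$. Since $s>513m^3$, we have $(1+1/s)^3\le513/512$, and so
\[
64q^3<512\,m^3(s+1)^3\le513\,m^3s^3<s^4 .
\]
\end{enumerate}
Case (iv) proves part (b). For $m\ge29$ we have $2^m-2m\ge513m^4$: this holds at $m=29$, and $(2^m-2m)/m^4$ increases from there on. The four cases then cover every $M_1\ge m$, which proves part (c). \qed

\section{Proof of Theorem~\ref{thm:log}}\label{sec:log}
\emph{Converse:}
Fix $\sigma\in(0,\rho)$, and put
\[
\ell:=\left\lfloor\frac{\ln(K/n)}{\ln(1/\sigma)}\right\rfloor,\qquad j:=\ell^3 .
\]
Then $\ell=\Theta(\log K)$ and $j\ln n=o(n)$. We show that, for large $K$, every query of every protocol satisfies $H(\bA\mid\bQ=Q)\ge(\ell-1)B$. The lower bound then follows by averaging over $Q$ and letting $\sigma\to\rho$.

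Condition on $\bQ=Q$, and define $h(I):=H(\bA\mid\bX_{[K]\setminus I})/B$ and $h(I\mid J):=h(I\cup J)-h(J)$. Then $h(\emptyset)=0$. Since the messages are independent, for $v\notin I$ we have
\[
h(v\mid I)=1-H(\bX_v\mid\bA,\bX_{[K]\setminus(I+v)})/B .
\]
This quantity is nonnegative and nonincreasing in $I$, and it equals $1$ if $I$ does not block $v$. In particular, $h$ is monotone and submodular. We need $h([K])\ge\ell-1$, so we may assume that $h([K])\le\ell$.

Put $\langle J\rangle:=\{v:h(v\mid J)\le\ell^{-2}\}$. Every $t$-set $I$ has a $j$-subset $J$ with $I\subseteq\langle J\rangle$. To see this, start from $J=\emptyset$ and repeatedly add an element of $I\setminus\langle J\rangle$. Each addition raises $h$ by more than $\ell^{-2}$, so the process ends within $j$ steps. Then enlarge $J$ inside $I$ to size $j$.

We claim that if $|V|\ge n$ and $w\in V$, then there is a set $J\subseteq V-w$ that does not block $w$ and satisfies
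\begin{equation}\label{eq:flat}
|\langle J\rangle\cap(V-w)|\ge\sigma|V| .
\end{equation}
Suppose not, and draw a uniformly random sequence of $n-1$ distinct elements of $V-w$. By Lemma~\ref{lem:light} and the preceding paragraph, there are always $j$ positions whose entries form a set $J$ that does not block $w$, with at least $t-j$ of the other entries in $\langle J\rangle$. On the other hand, fix $j$ positions, and condition on their entries forming a given set $J$ that does not block $w$. The other entries are sampled without replacement from a population in which $\langle J\rangle$ has density at most $\sigma+o(1)$. Since $(t-j)/(n-1-j)\to\rho>\sigma$, Hoeffding's inequality~\cite{Hoeffding} bounds by $e^{-\Omega(n)}$ the probability that at least $t-j$ of them lie in $\langle J\rangle$, uniformly in $V$ and $J$. There are at most $n^j=e^{o(n)}$ choices of positions. The union bound gives a contradiction for large $K$, which proves the claim.

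Let $V_1:=[K]$. For $i=1,\dots,\ell$, choose $w_i\in V_i$, take $J_i$ from the claim, and set $V_{i+1}:=\langle J_i\rangle\cap(V_i-w_i)$. This is possible because~\eqref{eq:flat} gives $|V_i|\ge\sigma^{i-1}K\ge n$. The set $F_i:=\{w_{i+1},\dots,w_\ell\}$ lies in $\langle J_i\rangle$, so by submodularity and monotonicity,
\[
h(w_i\mid F_i)\ge h(w_i\mid J_i\cup F_i)\ge h(w_i\mid J_i)-h(F_i\mid J_i)\ge1-\frac1\ell .
\]
Summing over $i$ gives $h([K])\ge h(\{w_1,\dots,w_\ell\})\ge\ell-1$.

\medskip\noindent\emph{Achievability:}
Suppose that $n-qt\ge n/\ln n$ for a fixed prime power $q$. In Theorem~\ref{thm:ach}(a), we then have $n\ge a\ge n-qt$, so $a=K^{\lambda+o(1)}$. The choice $r=\lceil\log_q(K/a)\rceil+1$ is admissible, and it gives $D\le(1-\lambda+o(1))\log_qK$. If $\rho<1/2$, this applies with $q=2$ for large $K$, and so $D=\Theta(\log K)$. If $\rho=1/q$, it matches the converse. \qed

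\end{document}
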